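# The Exact Price of Unknown Smoothness in Nonparametric Contextual Bandits with Delayed Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits whose mean rewards have unknown Hölder smoothness, assuming only that independent delays let order $n^\alpha$ rewards arrive by time $n$. We determine every combination of regret exponents that a single allocation rule can attain across smoothness classes. A randomized strategy attains them without knowing the delay distributions. In particular, a rule that is not told the horizon can be minimax optimal for all smoothness levels in $[\underline\beta,\bar\beta]$ if and only if $\bar\beta\le 2\underline\beta$ or $\alpha\ge(2\bar\beta+d)/(2\bar\beta+2d)$, where $d$ is the dimension of the covariates.

## 1 Introduction

In the bandit problem of Robbins (1952), a physician must learn which treatment works while continuing to treat patients. When the best treatment depends on covariates, this requires estimating a regression function for each arm. Yang and Zhu (2002) did so nonparametrically, using randomized allocation. Minimax regret rates for known smoothness were found by Rigollet and Zeevi (2010), Perchet and Rigollet (2013) and Hu, Kallus and Mao (2022).

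Smoothness is rarely known. Qian and Yang (2016) and Gur, Momeni and Wager (2022) adapt to it under self-similarity assumptions. The latter also show that adaptation can be impossible for classes with a margin condition. For continuum-armed bandits, Locatelli and Carpentier (2018) proved that adaptation is impossible, and Hadiji (2019) described all attainable rates.

Responses also take time to arrive. Regret bounds under delays are given by Dudík et al. (2011), Joulani, György and Szepesvári (2013), Lancewicki et al. (2021) and Liu, Chen and Huang (2026), in each case for a known model or policy class. Arya and Yang (2020, 2021) introduced delays into nonparametric bandits with covariates. Their delays need not be identically distributed or finite, and only the expected number of observed rewards is bounded below, for example by $n^\alpha$. They prove strong consistency for user-chosen bandwidths and exploration probabilities. The first of these papers leaves open the finite-time regret and the best choice of the two sequences.

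We answer these questions for unknown smoothness. With known smoothness $\beta$, the minimax regret is $n^{1-\alpha\beta/(2\beta+d)}$ up to logarithms. Whether data-driven choices can match this rate over a wide range of $\beta$ depends on a sharp threshold in $\alpha$. For smoothness at most one, the threshold is $(d+2)/(2d+2)$. At or above it, adaptation costs only logarithms and needs no self-similarity. Below it, the cost is a power of $n$, which we determine exactly. To our knowledge, delay has not previously been shown to obstruct adaptation.

The reason is that today's allocations produce data that will be used much later, when a smaller error is demanded. A rule must therefore explore enough for features of the mean rewards that it cannot yet estimate. It may still be able to *detect* them, because testing is faster than estimation (Ingster and Suslina, 2003). The threshold is the point at which the delay uses up this advantage.

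Several ingredients come from earlier work. The allocation probabilities are the inverse gap weights of Abe and Long (1999), developed by Foster and Rakhlin (2020) and Simchi-Levi and Xu (2022). Foster, Krishnamurthy and Luo (2019) use quadratic residual statistics for bandit model selection. Krishnamurthy, Propp and Athey (2024) combine inverse gap weights with misspecification tests. The range $\bar\beta\le2\underline\beta$ is familiar from adaptive confidence sets (Robins and van der Vaart, 2006; Bull and Nickl, 2013).

## 2 Problem setup

There are $\ell\ge2$ arms. The vectors $(X_j,Y_{1,j},\dots,Y_{\ell,j})$, $j\ge1$, are i.i.d., with $X_j\in[0,1]^d$ and $E(Y_{i,j}\mid X_j)=f_i(X_j)$. In round $j$ an arm $I_j$ is pulled. Its reward arrives at the end of round $t_j=j+d_j$, where the delay $d_j\in\{0,1,\dots,\infty\}$ has distribution function $G_j$. Let $N_t=\#\{j:t_j\le t\}$.

An allocation rule $\delta$ chooses $I_j$ from $X_1,\dots,X_j$, its own randomness, and the rewards that have arrived, each identified by its round. A rule is defined for all $j$. Except in Theorem 3(b), it is not told the horizon. With $f^*=\max_i f_i$, its regret is

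$$\mathrm{Reg}_n(\delta)=E\sum_{j=1}^n\big(f^*(X_j)-f_{I_j}(X_j)\big).$$

Fix $0\le\underline\beta\le\bar\beta<\infty$ with $\bar\beta>0$. The unknown smoothness lies in $\mathcal B=\{\beta>0:\underline\beta\le\beta\le\bar\beta\}$. We write

$$D=\frac d\beta,\qquad \gamma=\gamma(\beta)=\frac{\beta}{2\beta+d}=\frac1{2+D},\qquad \bar\gamma=\gamma(\bar\beta)<\frac12 .$$

## 3 The proposed strategy

For a vector $g=(g_1,\dots,g_\ell)$ of $[0,1]$-valued functions, define the gaps $\Gamma^g_i=\max_k g_k-g_i$. The *greedy arm* at $x$ is the first arm with zero gap. At *level* $u>0$, every other arm receives probability

$$q_i^u(x)=\frac{u}{\ell\,(u+\Gamma_i^g(x))},$$

and the greedy arm receives the rest. Thus, for every arm,

$$q_i^u\ge\frac{u}{\ell(u+\Gamma_i^g)},\qquad\text{and}\qquad \sum_i q_i^u\,\Gamma_i^g\le u. \tag{1}$$

A *model* is a pair $\xi=(g,\zeta)$, where $\zeta\ge1$ is a function with $\int\zeta\,dx\le2$. The function $\zeta$ records where larger errors in $g$ are tolerated.

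Epoch $r\ge1$ consists of the rounds $2^{r-1}\le j<2^r$. It uses a model $\xi_r$, an exploration level $\epsilon_r$, and a minimum level $\pi_r\in(0,1]$.

**Step 1. Choose the data.** Let the *parent* $r'$ be the earlier epoch with the most observed rewards, taking the first in case of ties. Let $M_r$ be their number, or $1$ if nothing has been observed. Only these observations are used in Steps 2 and 3.

**Step 2. Estimate.** Form a list of candidates, consisting of $\xi_{r'}$ and the new models fitted in Section 4.

**Step 3. Test.** Give each candidate the lack-of-fit score $\hat\Lambda\in[0,1]$ of Section 4. Let $\xi_r$ minimize the score, and put $\epsilon_r=\max\{\pi_r,\hat\Lambda(\xi_r)\}$. If there are too few observations to form the blocks in Section 4, put $\xi_r=(0,1)$ and $\epsilon_r=1$.

**Step 4. Draw clusters.** Let
$$\mathcal G_r=\{(2^{-k},\,2^{k'}\epsilon_r):0\le k\le2r,\ 0\le k'\le r\}.$$
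For each $(h,u)\in\mathcal G_r$, *mark* each dyadic cube of side $h$ independently with probability $\epsilon_r/u$.

**Step 5. Select and pull.** Give each round of the epoch an independent label: "fit" or "screen", each with probability $1/3$, and otherwise a uniform element of $\mathcal G_r$. Use the gaps of $\xi_r$ as follows.

- In a fit or screen round, draw the arm from $q^{\epsilon_r}(X_j)$.
- In a round labelled $(h,u)$, draw it from $q^u(X_j)$ if $X_j$ lies in a cube marked for $(h,u)$. Otherwise pull the greedy arm.

The sequence $M_r$ is nondecreasing, and $M_r\le2^{r'}$. For $0<\rho\le\bar\gamma$, we write $\delta_\rho$ for the strategy with $\pi_r=M_r^{-\rho}$. Its only tuning inputs are $\rho$ and $\bar\beta$.

Step 4 concentrates exploration in a few cubes. This gives more pairs of neighbouring observations for the same regret, and the test draws its power from such pairs.

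### 3.1 Optimality of the proposed strategy

**Assumption 1.** The covariates have a density $p$ with $0<\underline c\le p\le\bar c$.

**Assumption 2.** For every arm, $\mathrm{Var}(Y_{i,j}\mid X_j)\le1$ and $0\le f_i\le1$. With $k=\lceil\beta\rceil-1$, the derivatives of $f_i$ of order $k$ exist and are $(\beta-k)$-Hölder with constant $L$.

**Assumption 3.** The delays are mutually independent, and are independent of the covariates, the rewards and the rule's randomness.

**Assumption 4.** For all $t\ge t_0$, we have $EN_t=\sum_{j\le t}G_j(t-j)\ge c_0t^\alpha$.

Here $\alpha\in(0,1]$, $L>0$, $t_0\ge1$ and $c_0\in(0,1/5]$ are fixed. Assumption 4 is the delay condition of Arya and Yang (2020) with $\alpha>0$ and without its logarithmic factor. No margin condition is imposed.

Let $\mathcal R_n(\delta,\beta)$ be the supremum of $\mathrm{Reg}_n(\delta)$ under Assumptions 1–4. We write $a\lesssim b$ for $a\le C(\log n)^Cb$, where $n\ge3$. Constants $C,c$ depend only on $\ell,d,\beta,\bar\beta,\rho$ and the constants in the assumptions, unless stated otherwise.

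**Definition.** A function $\theta:\mathcal B\to(0,\infty)$ is *attainable* if one rule $\delta$ satisfies $\mathcal R_n(\delta,\beta)\le n^{1-\alpha\theta(\beta)+o(1)}$ for every $\beta\in\mathcal B$.

Define

$$\Theta_\rho(\beta)=\min\left\{\rho,\ \frac{\beta}{2\beta+d},\ \max\left(\frac{\alpha(2-\rho)\beta}{3\beta+d},\ \frac{(2-\rho)\beta}{2(1+\rho)\beta+2d}\right)\right\}. \tag{2}$$

**Theorem 1.**

(a) *For every $\rho\in(0,\bar\gamma]$ and $\beta\in\mathcal B$, we have $\mathcal R_n(\delta_\rho,\beta)\lesssim n^{1-\alpha\Theta_\rho(\beta)}$.*

(b) *If $\theta$ is attainable, then $\rho=\sup\theta\le\bar\gamma$ and $\theta\le\Theta_\rho$. This holds even for rules that are told the delay distributions.*

*Hence $\theta$ is attainable if and only if $\theta\le\Theta_\rho$ for some $\rho\in(0,\bar\gamma]$.*

Part (a) is proved in Section 4.2 and part (b) in Appendix A.1. Taking $\underline\beta=\bar\beta$ in the next corollary shows that $\gamma$ is the optimal exponent when the smoothness is known.

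**Corollary 1.** *The function $\gamma(\cdot)$ is attainable on $\mathcal B$ if and only if*

$$\bar\beta\le2\underline\beta\qquad\text{or}\qquad\alpha\ge\alpha^*:=\frac{2\bar\beta+d}{2\bar\beta+2d}.$$

*In that case $\delta_{\bar\gamma}$ attains it up to logarithmic factors.*

*Proof.* By Theorem 1, the condition is that the maximum in (2), with $\rho=\bar\gamma$, is at least $\gamma$ throughout $\mathcal B$. Its second entry is at least $\gamma$ exactly when $\bar\gamma(4+D)\le2$, that is, when $\beta\ge\bar\beta/2$. Its first entry is at least $\gamma$ exactly when $\alpha\ge(1+\gamma)/(2-\bar\gamma)$. This bound is continuous and increasing in $\beta$, and equals $\alpha^*$ at $\beta=\bar\beta/2$. ∎

## 4 The piecewise polynomial method

We now specify Steps 2 and 3. Write $M=M_r$ and $\epsilon=\epsilon_{r'}$. Let $\Gamma^0$ and $q^u$ be the gaps and allocation probabilities of the parent's model.

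Let $V_h$ be the space of functions that are polynomials of degree at most $\lceil\bar\beta\rceil-1$ on each dyadic cube of side $h$. For $\bar\beta\le1$ these are histograms. By Taylor's theorem, each $f_i$ is uniformly within $Ch^\beta$ of $V_h$. Whenever data are split into equal blocks, the remainder is discarded.

**Fitting.** Split the fit observations into $r^2$ equal blocks. For each block and each $(h,u)\in\mathcal G_{r'}$, form one new model as follows.

Keep an observation with covariate $x$ and arm $i$ with probability $\epsilon/\{\ell(u+\Gamma_i^0(x))q_i^\epsilon(x)\}$, which is at most one by (1). Fit $g_i$ by least squares over $V_h$ to the kept observations of arm $i$, and clip it to $[0,1]$. Put

$$s=\max_i(\Gamma_i^0-4\Gamma_i^g)_+,\qquad \sigma=\int s\,dx,\qquad \zeta=1+s/\sigma,$$

with $\zeta=1$ if $\sigma=0$. The candidate $\xi_{r'}$ keeps its own $\zeta$ and is assigned $\sigma=0$.

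**Weights.** For a candidate $\xi=(g,\zeta)$, an arm $i$ and a number $v>0$, define

$$w=\frac{v}{\Gamma_i^g+v\zeta}\le1,\qquad \mathcal E_i(v)=E\big[w\,(f_i-g_i)^2(X)\big],\qquad K_u=\frac{\ell(u+\sigma+4v)}u .$$

Expectations of this kind are over a new covariate $X$, with the candidate held fixed. Every candidate satisfies $u+\Gamma_i^0\le(u+\sigma)\zeta+4\Gamma_i^g$ almost everywhere. Therefore

$$w\le\frac{K_u}{\ell}\cdot\frac{u}{u+\Gamma_i^0}\le K_u\,q_i^u. \tag{3}$$

**A quadratic statistic.** For a cube $Q$, let the vector $\phi_Q$ be an orthonormal basis, in $L^2(Q,w\,dx)$, of the span of $g_i$ and the polynomials above. Extend it by zero outside $Q$. Put

$$T_Q=\big|E[\phi_Q\,w\,(f_i-g_i)(X)]\big|^2,\qquad T(\mathcal Q)=\sum_{Q\in\mathcal Q}T_Q,$$

where $\mathcal Q$ is a set of cubes of one size.

Suppose a sample was allocated by $q^u$ on the cubes of $\mathcal Q$. Split it into $2r^2$ blocks of common size $N$, and average over each block the vector

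$$W=\frac{1\{I=i\}\,w(X)\,(Y-g_i(X))}{q_i^u(X)}\,\big(\phi_Q(X)\big)_{Q\in\mathcal Q}.$$

Pair the blocks, and let $U$ be a median of the $r^2$ inner products of paired averages. Define

$$\hat T(\mathcal Q)=\big(U-rK_u|\mathcal Q|^{1/2}/N\big)_+ .$$

**The score.** Fix $(h,u)\in\mathcal G_{r'}$. From the screen observations, whose level is $\epsilon$, compute $\hat T_Q=\hat T(\{Q\})$ for each cube of side $h$. Call $Q$ *heavy* if $\hat T_Q\ge K_\epsilon/M$, and *light* otherwise.

Let $\mathcal Q$ be the set of light cubes marked for $(h,u)$, and compute $\hat T(\mathcal Q)$ from the observations labelled $(h,u)$. Set

$$\hat{\mathcal E}_i(v;h,u)=\sum_{Q\text{ heavy}}\hat T_Q+\frac u\epsilon\Big(\hat T(\mathcal Q)-\frac{r^6K_\epsilon}M\Big)_+ .$$

Let $\hat{\mathcal E}(v)$ be the maximum of these numbers over $i,h,u$. The score is

$$\hat\Lambda(\xi)=\max_{v\in\{1,\,1/2,\,\dots,\,2^{-r}\}}\min\{v,\ \hat{\mathcal E}(v)/v\}.$$

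### 4.1 Allocation with piecewise polynomial estimates

The score estimates the *loss*

$$\Lambda(\xi)=\inf\{v>0:F(v)\le v\},\qquad F(v)=\frac1v\sum_i\mathcal E_i(v)=\sum_iE\frac{(f_i-g_i)^2}{\Gamma_i^g+v\zeta}.$$

The function $F$ is continuous, nonincreasing and at most $\ell/v$. Thus $\Lambda\le\sqrt\ell$, and $F(\Lambda)=\Lambda$ when $\Lambda>0$. Write $\Lambda_r=\Lambda(\xi_r)$.

**Lemma 1.** *For every model $\xi=(g,\zeta)$ there is a function $\lambda\ge0$ with $E\lambda(X)\le C\Lambda(\xi)$ such that, almost everywhere and for all $i$,*

$$\Gamma_i^f\le2\Gamma_i^g+3\lambda,\qquad \Gamma_i^g\le2\Gamma_i^f+3\lambda .$$

**Lemma 2.** *Under Assumptions 1–3 there is a constant $r_0$ with the following property. Condition on the delays and on $(\xi_{r'},\epsilon_{r'})$. Suppose that $r_0\le r\le\log_2(2n)$ and $M_r\ge r^8$. Put*

$$\Omega_0=1+\Lambda_{r'}/\epsilon_{r'},\qquad \Omega=\Omega_0+\Lambda_r/\epsilon_{r'}.$$

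*With probability at least $1-4^{-r}$,*

$$\epsilon_r\lesssim\pi_r+\min\{\Lambda_{r'},\ (\Omega_0/M_r)^\gamma\}, \tag{4}$$

$$\Lambda_r\lesssim\epsilon_r+(\Omega/M_r^2)^{1/(4+D)}+\Omega/\sqrt{M_r}. \tag{5}$$

The proofs are in Appendices A.2 and A.3. The factor $\Omega_0$ measures how much the parent underexplored. In the next theorem, $b_r$ is the size of the error that can escape the test.

**Theorem 2.** *Let Assumptions 1–3 hold, and condition on the delays. Let $\pi_r$ and $b_r$ be determined by the delays. Suppose that, for $r\le\log_2(2n)$, the sequence $\pi_r$ is nonincreasing, $b_r/\pi_r\ge1$ is nondecreasing, and*

$$\pi_r\gtrsim M_r^{-\bar\gamma},\qquad M_r^2\,\pi_r\,b_r^{3+D}\gtrsim1. \tag{6}$$

*Then the expected regret of each round of such an epoch is*

$$\lesssim\ b_r+M_r^{-\gamma}+\min\Big\{b_{r'},\ \Big(\frac{b_{r'}}{\pi_{r'}M_r}\Big)^{\gamma}\Big\}, \tag{7}$$

*where the last term is omitted if there is no parent.*

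*Proof.* Given $(\xi_r,\epsilon_r)$, the expected estimated gap of the pulled arm is at most $\epsilon_r$. This follows from (1), since a cube is marked for level $u$ with probability $\epsilon_r/u$. By Lemma 1, the conditional expected regret of a round is at most $C(\epsilon_r+\Lambda_r)$.

We first show that $Z_r=1+\Lambda_r/\max(\epsilon_r,b_r)$ satisfies $EZ_r\lesssim1$. Put $y=\Lambda_r/b_r$. The monotonicity assumptions give

$$\Omega_0\le Z_{r'}\,\frac{b_{r'}}{\pi_{r'}},\qquad \Omega\le(Z_{r'}+y)\,\frac{b_r}{\pi_r}.$$

Insert this in (5) and use (6). On the event of Lemma 2 we obtain

$$y\le A\big\{\epsilon_r/b_r+(Z_{r'}+y)^{1/2}+(Z_{r'}+y)M_r^{\bar\gamma-1/2}\big\},$$

where $1\le A\lesssim1$ does not depend on $r$.

Call the epoch *small* if $r<r_0$, or $M_r<r^8$, or $AM_r^{\bar\gamma-1/2}>1/8$. For a small epoch $M_r\lesssim1$, so $b_r\gtrsim1$. Hence $Z_r\lesssim1$ and (7) is trivial.

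For any other epoch, use $A\sqrt z\le z/8+2A^2$ and solve for $y$. This gives

$$\Lambda_r\le2A\epsilon_r+(3A^2+Z_{r'}/3)\,b_r, \tag{8}$$

so $Z_r\le6A^2+Z_{r'}/3$. Off the event of Lemma 2, we have $Z_r\le1+\sqrt\ell/\pi_r\lesssim2^r$.

There is therefore a number $A'\lesssim1$ such that $EZ_r\le A'$ for small epochs and $EZ_r\le A'+EZ_{r'}/3$ for the others. By induction, $EZ_r\le3A'/2$.

It remains to bound the minimum in (4). If $\epsilon_{r'}\ge b_{r'}$, then $\Omega_0=Z_{r'}$, and the minimum is at most $Z_{r'}M_r^{-\gamma}$. Otherwise $\Lambda_{r'}\le Z_{r'}b_{r'}$, and the minimum is at most $Z_{r'}$ times the last term of (7).

Together with (8), this shows that $\epsilon_r+\Lambda_r\lesssim Z_{r'}\times(7)$ on the event of Lemma 2. Take expectations. The complementary event contributes at most $C4^{-r}\le CM_r^{-\gamma}$. ∎

### 4.2 Number of observed rewards in an epoch

*Proof of Theorem 1(a).* By Chernoff's bound, outside an event of probability $O(1/n)$, we have $N_t\ge c_0t^\alpha/2$ for all $(\log n)^{2/\alpha}\le t\le n$. The exceptional event contributes $O(1)$ to the regret. Since $M_r\ge\max(1,N_{2^{r-1}-1}/r)$ and $2^{r'}\ge M_r$, we may assume that

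$$M_r\gtrsim2^{\alpha r},\qquad M_{r'}\gtrsim M_r^\alpha. \tag{9}$$

Let $\kappa=\min\{\rho,(2-\rho)/(3+D)\}$ and $b_r=M_r^{-\kappa}$. The conditions of Theorem 2 hold. Since $\rho<1/2$, we have $(2-\rho)/(3+D)\ge\gamma$. So the first two terms of (7) sum to at most $2M_r^{-\min(\rho,\gamma)}$.

With $m=M_{r'}$, the third term is

$$\min\{m^{-\kappa},\ (m^{\rho-\kappa}/M_r)^\gamma\}. \tag{10}$$

If $\kappa=\rho$, this is at most $M_r^{-\gamma}$. Otherwise we bound it in two ways. By (9), its first entry is $\lesssim M_r^{-\alpha(2-\rho)/(3+D)}$. It is also at most the weighted geometric mean of its two entries in which $m$ cancels. That mean is $M_r^{-\vartheta}$, where

$$\vartheta=\frac{\gamma\kappa}{\kappa+\gamma(\rho-\kappa)}=\frac{2-\rho}{2(1+D+\rho)}.$$

These two exponents are the entries of the maximum in (2). Each round of epoch $r$ therefore has expected regret $\lesssim M_r^{-\Theta_\rho(\beta)}\lesssim2^{-\alpha r\Theta_\rho(\beta)}$. Summing over the rounds completes the proof. ∎

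### 4.3 Effects of reward delay distributions

Take $d=2$ and $\mathcal B=(0,1]$, so that $\alpha^*=2/3$. If order $n^{2/3}$ rewards arrive by time $n$, one rule is optimal for every smoothness. If only order $n^{1/2}$ are guaranteed, consider the rules that are optimal for Lipschitz functions. The best of them has regret $n^{1-7/148+o(1)}$ at $\beta=1/4$, whereas the minimax rate there is $n^{1-7/140}$.

The price is polynomial but limited, since (2) gives $\Theta_{\bar\gamma}\ge(1-\bar\gamma/2)\gamma$ in all cases. The next theorem identifies its causes.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $\mathcal B=(0,\bar\beta]$.*

(a) *(Lost rewards.) Suppose $d_j=0$ with probability $j^{\alpha-1}$ and $d_j=\infty$ otherwise. Then $\mathrm{Reg}_n(\delta_{\bar\gamma})\lesssim n^{1-\alpha\gamma}$ for all $\alpha\in(0,1]$ and $\beta\in\mathcal B$.*

(b) *(Known horizon.) Under Assumption 4, the strategy with $\pi_r=\min(1,n^{1-\alpha\bar\gamma}2^{-r})$ has $\mathrm{Reg}_n\lesssim n^{1-\alpha\gamma}$ for all $\beta\in\mathcal B$.*

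(c) *(Late rewards.) Suppose $t_j=\lceil j^{1/\alpha}\rceil$ with $\alpha<\alpha^*$. Then no rule has worst-case regret at most $n^{1-\alpha\gamma+o(1)}$ for every $\beta\in\mathcal B$.*

In both (a) and (c), $EN_n$ has exact order $n^\alpha$. So the number of observed rewards alone does not decide whether adaptation is possible. Parts (b) and (c) show that knowing the horizon is worth a power of $n$, which no doubling trick can recover.

*Proof.* (a) By Chernoff's bound, outside an event of probability $O(1/n)$, (9) holds and each epoch $r\le\log_2(2n)$ yields $\lesssim2^{\alpha r}$ rewards. Hence $M_r\lesssim2^{\alpha r'}\lesssim M_{r'}$. It follows that (10) is $\lesssim M_r^{-\kappa}\le M_r^{-\gamma}$.

(b) Put $R=n^{1-\alpha\bar\gamma}$, $\pi(t)=\min(1,R/t)$ and $b(t)=\max\{\pi(t),n^{-\alpha\gamma}\}$. Take $b_r=b(2^r)$. The monotonicity conditions of Theorem 2 hold, and (9) gives the first condition in (6).

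The function $t^{2\alpha}\pi(t)b(t)^{3+D}$ is monotone between consecutive points of $1,\ R,\ Rn^{\alpha\gamma},\ n$. Its values at these points are

$$1,\qquad R^{2\alpha},\qquad n^{\alpha\{1-2\alpha\bar\gamma-2(1-\alpha)\gamma\}},\qquad n^{\alpha(1-\bar\gamma-\gamma)}.$$

All are at least one, so (9) also gives the second condition in (6).

Either $b_{r'}=\pi_{r'}$ or $b_{r'}=n^{-\alpha\gamma}$. Hence (7) is $\lesssim\pi_r+2^{-\alpha r\gamma}$. The sum over the rounds is $\lesssim R+n^{1-\alpha\gamma}\le2n^{1-\alpha\gamma}$.

Part (c) is proved in Appendix A.1. ∎

## 5 Conclusion

Under a polynomial lower bound on the number of observed rewards, the functions $\Theta_\rho$ describe all regret rates that a single rule can achieve across Hölder classes. They are attained by randomized allocation in which one lack-of-fit test chooses both the bandwidth and the amount of exploration.

We have not optimized the logarithmic factors. We have also not treated margin conditions, or delays that depend on arms, covariates or rewards. Each of these may change the threshold.

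## A Appendix

### A.1 Proof of the lower bounds

Take uniform covariates and Bernoulli rewards, with $f_i\equiv0$ for $i\ge3$. Let $P_0$ refer to the problem $f_1\equiv\frac12+\Delta$, $f_2\equiv\frac12$. This problem satisfies Assumption 2 for every $\beta$.

**Lemma 3.** *Fix $\beta$. There is $c>0$ for which the following holds for every rule. Let $0<\Delta\le c$ and $t\le n/2$. Let the delays satisfy Assumption 3, with $t_j\ge n$ for all $j>t$. For $j\le t$ put*

$$a_j=P(t_j<t),\qquad a_j'=P(t_j<n),\qquad p_j=P_0(I_j=2).$$

*Suppose that one of the following holds:*

(i) $\Delta^{2+D}\sum a_j'\le c$;

(ii) $\Delta^{4+D}(\sum a_j)(\sum a_jp_j)\le c$ *and* $\Delta^{2+D}\sum a_j'p_j\le c$.

*Then $\mathrm{Reg}_n\ge cn\Delta$ for some problem satisfying Assumptions 1 and 2.*

*Proof.* Let $\psi$ be a smooth $[0,1]$-valued function, supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. Partition $[0,1]^d$ into cubes $Q$ of side $h$, and let $\psi_Q$ be $\psi$ rescaled to $Q$. Keep $f_1$, and put

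$$f_2=\tfrac12+2\Delta\sum_Q\omega_Q\psi_Q,\qquad\omega_Q\in\{-1,1\}.$$

For a suitable $h$ of exact order $\Delta^{1/\beta}$, all these problems satisfy Assumption 2. Let $\bar P$ be their mixture over independent uniform signs.

A reward of arm 2 in $Q$ contributes $\pm\log\{(1+4\Delta\psi_Q)/(1-4\Delta\psi_Q)\}$ to the log-likelihood ratio of $\omega_Q=1$ against $\omega_Q=-1$. This increment is $O(\Delta)$. Its conditional mean is zero under $P_0$ and $O(\Delta^2)$ under each alternative.

*The rule does not detect the alternatives by time $t$.* Let $\mathcal F_j$ be generated by all delays, the rule's randomness, $X_1,\dots,X_j$, and the rewards of the rounds $k\le j$ with $t_k<t$. For $j\le t$, the arm $I_j$ is determined by $\mathcal F_{j-1}$ and $X_j$.

Let $S_{Q,j}$ be the log-likelihood ratio for $\omega_Q$ given $\mathcal F_j$. It is a $P_0$-martingale, and $I_k$ is independent of $d_k$. Hence

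$$\sum_QE_0S_{Q,j}^2\le C\Delta^2\sum_ka_kp_k .$$

The likelihood factorizes over the cubes, so the posterior mean of $\omega_Q$ under $\bar P$ is $\tanh(S_{Q,j}/2)$. The predictive mean of the next reward of arm 2 in $Q$ is therefore within $\Delta|S_{Q,j}|$ of $1/2$.

The pair $(X_j,d_j)$ is independent of $(S_{Q,j-1})_Q$. The chain rule for the Kullback–Leibler divergence on $\mathcal F_t$ now gives

$$\mathrm{KL}(P_0,\bar P)\le C\Delta^2\sum_{j\le t}a_jh^d\sum_QE_0S_{Q,j-1}^2\le C\Delta^{4+D}\Big(\sum a_j\Big)\Big(\sum a_jp_j\Big).$$

*Few rewards of arm 2 arrive.* Let $H$ be the number of rounds with $I_j=2$ and $t_j<n$. It is $\mathcal F_t$-measurable, and $E_0H=\sum a_j'p_j$. Put $B=c_1\Delta^{-2}h^{-d}$, where $c_1$ is chosen below.

If $c$ is small enough given $c_1$, then $\bar P(H>B)\le1/8$. Under (i) this is Markov's inequality. Under (ii) it follows from Markov's inequality under $P_0$ and Pinsker's inequality.

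*The signs remain unknown.* Let $S_Q'$ be the log-likelihood ratio from all $H$ of these rewards. Let $S_Q''$ be the same sum restricted to the first $\lfloor B\rfloor$ of them, in order of their rounds. Let $n_Q$ be the expected number of terms of $S_Q''$ under $\bar P$.

Separating the drift from the martingale part gives $\bar E|S_Q''|\le C(\Delta\sqrt{n_Q}+\Delta^2n_Q)$. Since $\sum_Qn_Q\le B$, we can choose $c_1$ so that

$$h^d\sum_Q\bar E|S_Q''|\le C(\sqrt{c_1}+c_1)\le1/8 .$$

Given all rewards that arrive before time $n$, each value of $\omega_Q$ has posterior probability at least $\frac12-\frac14|S_Q'|$. On the central part of $Q$, which has volume $(h/2)^d$, every arm loses at least $\Delta$ for one of the two values. Also $S_Q'=S_Q''$ when $H\le B$.

Each round in $(t,n]$ therefore has expected regret at least $2^{-d}\Delta(7/16-1/32)$ under $\bar P$. There are at least $n/2$ such rounds. ∎

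*Proof of Theorem 1(b).* Fix $x\in[\alpha,1]$ and let $t=\lfloor n^x/2\rfloor$. Define independent delays as follows.

- For $j\le t$, let $t_j=j$ with probability $j^{\alpha-1}/2$, let $t_j=t$ with probability $n^{\alpha-x}/2$, and let $t_j=\infty$ otherwise.
- For $t<j\le n$, let $t_j=\infty$.
- For $j>n$, let $t_j=j$.

For large $n$, we have $EN_s\ge s^\alpha/2$ when $s\le t$, and $EN_s\ge n^\alpha/5+(s-n)_+$ when $s\ge t$. So Assumption 4 holds.

Since $\sum a_j'\le Cn^\alpha$, Lemma 3(i) applies with $\Delta$ of order $n^{-\alpha\gamma}$. This gives $\theta\le\gamma$, and hence $\sup\theta\le\bar\gamma$.

Now take any $0<\rho<\sup\theta$. The problem $P_0$ belongs to every smoothness class. Therefore

$$\Delta\sum_{j\le s}p_j\le Cs^{1-\alpha\rho}\qquad\text{for all }s. \tag{11}$$

Here $C$ may depend on the rule, but not on $\Delta$, $n$ or $s$. Summing over dyadic blocks of rounds gives

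$$\sum a_j\le Ct^\alpha,\qquad \sum a_jp_j\le\frac{Ct^{\alpha(1-\rho)}}\Delta,\qquad \sum a_j'p_j\le\frac{Cn^\alpha t^{-\alpha\rho}}\Delta .$$

Condition (ii) thus holds once $\Delta^{3+D}t^{\alpha(2-\rho)}$ and $\Delta^{1+D}n^\alpha t^{-\alpha\rho}$ are both below a small constant. Lemma 3 yields

$$\theta(\beta)\le\max\Big\{\frac{x(2-\rho)}{3+D},\ \frac{1-x\rho}{1+D}\Big\}.$$

The two entries are equal at $x^*=(3+D)/\{2(1+D+\rho)\}$, and the first is the larger for $x\ge x^*$. The maximum in (2) equals $\max(\alpha,x^*)(2-\rho)/(3+D)$.

If $x^*\le1$, the choice $x=\max(\alpha,x^*)$ bounds $\theta(\beta)$ by this quantity. If $x^*>1$, the quantity exceeds $\gamma$, so the bound holds already. Letting $\rho$ increase to $\sup\theta$ completes the proof.

For each $n$, the null problem and the alternatives have the same delay distributions. The argument is therefore unchanged if the rule knows them. ∎

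*Proof of Theorem 3(c).* Suppose such a rule exists. Then (11) holds for every $\rho<\bar\gamma$. The condition $\alpha<\alpha^*$ is equivalent to $\alpha-\frac12<\alpha\bar\gamma$. We can therefore choose $\beta\in\mathcal B$ and $\rho<\bar\gamma$ with

$$\alpha-\tfrac12<\gamma<\alpha\rho .$$

Take $t=\lceil n^\alpha\rceil$. Then $\sum a_jp_j\le\sum a_j\le t^\alpha$ and $\sum a_j'p_j\le Ct^{1-\alpha\rho}/\Delta$.

At $\Delta=t^{-\gamma}$, the two quantities in (ii) are at most $t^{2\alpha-1-2\gamma}$ and $Ct^{\gamma-\alpha\rho}$. Both exponents are negative. Hence, for some $\varepsilon>0$, (ii) also holds at $\Delta=t^{-\gamma+\varepsilon}$ when $n$ is large. Lemma 3 gives regret of order at least $n^{1-\alpha\gamma+\alpha\varepsilon}$, a contradiction. ∎

### A.2 Comparison of true and estimated gaps

*Proof of Lemma 1.* If $\Lambda(\xi)=0$, then $g=f$ almost everywhere and we take $\lambda=0$. Otherwise let $v=\Lambda(\xi)$, $e_i=f_i-g_i$ and

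$$\lambda=v\zeta+\sum_i\frac{e_i^2}{\Gamma_i^g+v\zeta}.$$

Then $E\lambda\le(2\bar c+1)v$. The inequality $|e|\le e^2/z+z/4$, with $z=\Gamma_i^g+v\zeta$, gives $|e_i|\le\Gamma_i^g/4+\lambda$.

Let $\hat\imath$ maximize $g$ and $i^*$ maximize $f$. Then

$$\Gamma_i^g\le\Gamma_i^f+|e_{\hat\imath}|+|e_i|\le\Gamma_i^f+2\lambda+\Gamma_i^g/4,$$

which proves the second claim. In particular $\Gamma^g_{i^*}\le3\lambda$, so $|e_{i^*}|\le2\lambda$. The first claim now follows from $\Gamma_i^f\le\Gamma_i^g+|e_{i^*}|+|e_i|$. ∎

### A.3 A probability bound for one update

*Proof of Lemma 2.* Given the delays, the $M$ observed rounds form a fixed subset of epoch $r'$. Their labels, covariates and potential rewards are independent of $(\xi_{r'},\epsilon_{r'})$.

Each label has probability at least $1/(6r^2)$, and $M\ge r^8$. By Chernoff's bound, with probability at least $1-e^{-r^2}$ every label occurs at least half its expected number of times. Condition on such labels. The fit and screen blocks then have size at least $cM/r^2$, and all other blocks have size at least $cM/r^4$.

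We exclude below at most $2^{Cr}$ further events, each of probability at most $Ce^{-r^2/8}$. The total failure probability is at most $4^{-r}$ when $r_0$ is large.

**1. The quadratic statistic.** Condition on the candidates. For a statistic computed from the label $(h,u)$, condition also on the screen observations and the marks. The vectors $W$ are then i.i.d., and $|EW|^2=T(\mathcal Q)$.

By (3) and $E\{(Y_i-g_i)^2\mid X\}\le2$, every unit vector $a$ satisfies $E\langle a,W\rangle^2\le2\bar cK_u$. Put $\nu=2\bar cK_u/N$. The dimension of $W$ is at most $C|\mathcal Q|$. So each inner product of two block averages has mean $T(\mathcal Q)$ and variance at most $2\nu T(\mathcal Q)+C\nu^2|\mathcal Q|$.

The median inequality of Appendix A.4 gives $|U-T(\mathcal Q)|\le T(\mathcal Q)/2+C\nu|\mathcal Q|^{1/2}$. For large $r_0$ this yields

$$\tfrac12T(\mathcal Q)-\frac{2rK_u|\mathcal Q|^{1/2}}N\le\hat T(\mathcal Q)\le\tfrac32T(\mathcal Q). \tag{12}$$

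**2. Heavy and light cubes.** Fix a candidate and $i,v,h,u$. Let $T$ be the sum of $T_Q$ over all cubes of side $h$, and $T_{\rm light}$ the sum over the light cubes.

Apply (12) to single cubes. Every heavy cube has $T_Q\lesssim\hat T_Q$, and every light cube has $T_Q\le Cr^3K_\epsilon/M$.

The marks are independent of the fit and screen observations. Bernstein's inequality therefore gives, for the marked light cubes,

$$\Big|T(\mathcal Q)-\frac\epsilon uT_{\rm light}\Big|\le\frac\epsilon{2u}T_{\rm light}+\frac{Cr^5K_\epsilon}M,\qquad |\mathcal Q|\lesssim\frac{\epsilon}{uh^d}+1 .$$

Combine these bounds with (12) and $K_u\le K_\epsilon$. The subtracted term $r^6K_\epsilon/M$ absorbs the additive error in the upper bound, and we obtain

$$\hat{\mathcal E}_i(v;h,u)\le3T,\qquad T\lesssim\hat{\mathcal E}_i(v;h,u)+\frac{K_u}M\sqrt{\frac u{\epsilon h^d}}+\frac{uK_\epsilon}{\epsilon M}. \tag{13}$$

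**3. Relation to the weighted error.** Let $e=f_i-g_i$. Bessel's inequality in $L^2(w\,dx)$, applied to $pe$, gives $T\le\bar c\,\mathcal E_i(v)$.

Conversely, some $\varphi$ in the span of the $\phi_Q$ satisfies $|e-\varphi|\le Ch^\beta$. With norms and inner products taken in $L^2(wp\,dx)$,

$$\|\varphi\|^2\le\langle\varphi,e\rangle+Ch^\beta\|\varphi\|\le\big(\sqrt{T/\underline c}+Ch^\beta\big)\|\varphi\|.$$

Hence

$$T/\bar c\le\mathcal E_i(v)\le C(T+h^{2\beta}). \tag{14}$$

In particular $\hat{\mathcal E}(v)/v\le3\bar cF(v)$. Since $F(v)\le\Lambda(\xi)$ whenever $v>\Lambda(\xi)$, every candidate satisfies

$$\hat\Lambda(\xi)\le3\bar c\,\Lambda(\xi). \tag{15}$$

Applying Lemma 1 to the parent and to the candidate gives $\Gamma_i^0\le4\Gamma_i^g+6\lambda+3\lambda^0$, where $\lambda^0$ belongs to the parent. Every candidate therefore also satisfies

$$\sigma\le C\{\Lambda_{r'}+\Lambda(\xi)\}. \tag{16}$$

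**4. Proof of (5).** The claim is trivial if $\Omega>M$ or $\Lambda_r<2^{-r}$. Otherwise the grids contain values with

$$v\le\Lambda_r\le2\sqrt\ell\,v,\qquad \Omega/2\le u/\epsilon\le\Omega,$$

and a value $h$ within a factor of two of $(\Omega/M^2)^{1/(4\beta+d)}$.

For the candidate $\xi_r$, (16) gives $K_u\le C$ and $K_\epsilon\le C\Omega$. Also $F(v)\ge v$. By (13) and (14),

$$v^2\le\sum_i\mathcal E_i(v)\lesssim\hat{\mathcal E}(v)+(\Omega/M^2)^{2/(4+D)}+\Omega^2/M .$$

If the first term on the right is the largest, then $v\lesssim\min\{v,\hat{\mathcal E}(v)/v\}\le\epsilon_r$. Otherwise $v$ is bounded by the last two terms of (5). This proves (5).

**5. Proof of (4).** Put $\eta=(\Omega_0/M)^\gamma$. By (15), it suffices to find a candidate with loss $\lesssim\min(\Lambda_{r'},\eta)$. The parent is such a candidate if $\eta\ge\Lambda_{r'}$ or $\Omega_0>M$.

Otherwise choose $(h,u)\in\mathcal G_{r'}$ with $\Omega_0/2\le u/\epsilon\le\Omega_0$ and $h$ within a factor of two of $(\Omega_0/M)^{1/(2\beta+d)}$. Note that $\eta<\Lambda_{r'}\le2u$.

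Let $J$ indicate that arm $i$ is pulled and the observation is kept. Then $P(J=1\mid X)=\epsilon/\{\ell(u+\Gamma_i^0)\}$. Apply the least squares bound of Appendix A.4 with covariate $(X,J)$, response $JY_i$, and the linear space $\{J\varphi(X):\varphi\in V_h\}$. Clipping to $[0,1]$ instead of $[-1,1]$ can only reduce the error. For the fit from one block, the quantity

$$\sum_iE\Big[\frac{u}{u+\Gamma_i^0}(f_i-g_i)^2(X)\Big] \tag{17}$$

thus has expectation $\lesssim h^{2\beta}+u/(\epsilon Mh^d)\lesssim\eta^2$.

By Markov's inequality and the independence of the blocks, (17) is $\lesssim\eta^2$ for at least one block, except with probability $2^{-r^2}$. Let $v$ be the loss of that block's model. If $v=0$ we are done. Otherwise (3) and (16) give

$$v^2=\sum_i\mathcal E_i(v)\lesssim\frac{u+\sigma+4v}u\,\eta^2\lesssim\Big(1+\frac vu\Big)\eta^2 .$$

Hence $v\lesssim\eta+\eta^2/u\lesssim\eta$. ∎

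### A.4 Standard inequalities

**Medians.** Let $k$ independent variables have mean $\mu$ and variance at most $\tau^2$. Their median is within $2\tau$ of $\mu$, except with probability at most $e^{-k/8}$. This follows from the inequalities of Chebyshev and Hoeffding.

**Bernstein's inequality.** Let $S$ be a sum of independent variables with values in $[0,b]$. There is a universal $C$ such that $P(|S-ES|>ES/2+Cbz)\le2e^{-z}$ for all $z>0$.

**Least squares** (Györfi et al., 2002, Theorem 11.3). Consider $N$ i.i.d. observations with regression function $m$, where $|m|\le1$ and the conditional variance is at most one. Let $\hat m$ be the least squares estimate over a linear space $V$, truncated to $[-1,1]$. For every covariate distribution $\mu$, with a universal $C$,

$$E\|\hat m-m\|_{L^2(\mu)}^2\le C\,\frac{(1+\log N)\dim V}N+8\inf_{\varphi\in V}\|\varphi-m\|_{L^2(\mu)}^2 .$$

## References

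Abe, N. and Long, P. M. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.

Arya, S. and Yang, Y. (2020). Randomized allocation with nonparametric estimation for contextual multi-armed bandits with delayed rewards. *Statistics & Probability Letters* 164. arXiv:1902.00819.

Arya, S. and Yang, Y. (2021). To update or not to update? Delayed nonparametric bandits with randomized allocation. *Stat* 10. arXiv:2005.13078.

Bull, A. D. and Nickl, R. (2013). Adaptive confidence sets in $L^2$. *Probability Theory and Related Fields* 156.

Dudík, M., Hsu, D., Kale, S., Karampatziakis, N., Langford, J., Reyzin, L. and Zhang, T. (2011). Efficient optimal learning for contextual bandits. *UAI*.

Foster, D. J., Krishnamurthy, A. and Luo, H. (2019). Model selection for contextual bandits. *NeurIPS*.

Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

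Gur, Y., Momeni, A. and Wager, S. (2022). Smoothness-adaptive contextual bandits. *Operations Research* 70.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hadiji, H. (2019). Polynomial cost of adaptation for X-armed bandits. *NeurIPS*.

Hu, Y., Kallus, N. and Mao, X. (2022). Smooth contextual bandits: Bridging the parametric and nondifferentiable regret regimes. *Operations Research* 70.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Joulani, P., György, A. and Szepesvári, C. (2013). Online learning under delayed feedback. *ICML*.

Krishnamurthy, S. K., Propp, A. M. and Athey, S. (2024). Towards costless model selection in contextual bandits: A bias-variance perspective. *AISTATS*.

Lancewicki, T., Segal, S., Koren, T. and Mansour, Y. (2021). Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*.

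Liu, Y., Chen, Y. and Huang, L. (2026). Lipschitz bandits with arbitrary feedback delays. arXiv:2608.15036.

Locatelli, A. and Carpentier, A. (2018). Adaptivity to smoothness in X-armed bandits. *COLT*.

Perchet, V. and Rigollet, P. (2013). The multi-armed bandit problem with covariates. *Annals of Statistics* 41.

Qian, W. and Yang, Y. (2016). Randomized allocation with arm elimination in a bandit problem with covariates. *Electronic Journal of Statistics* 10.

Rigollet, P. and Zeevi, A. (2010). Nonparametric bandits with covariates. *COLT*.

Robbins, H. (1952). Some aspects of the sequential design of experiments. *Bulletin of the American Mathematical Society* 58.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Annals of Statistics* 34.

Simchi-Levi, D. and Xu, Y. (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research* 47.

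Yang, Y. and Zhu, D. (2002). Randomized allocation with nonparametric estimation for a multi-armed bandit problem with covariates. *Annals of Statistics* 30.
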